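# The Exact Cost of Pruning a Deep ReLU Network with $\ell_q$-Bounded Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron whose weights have small $\ell_q$-norm, $0<q\le1$, can be approximated using few of its inputs. The cost of a network, however, is its total number of weights. We determine how many weights must survive when an $L$-layer ReLU network with $\ell_q$-bounded neurons is pruned to error $\varepsilon$. For fixed $L$ and $q$, the worst-case answer is of order
$$\varepsilon^{-2(\theta+\theta^2+\cdots+\theta^L)},\qquad \theta=\frac{q}{2-q},$$
with no logarithmic gap. A data-free backward procedure attains this bound. Two lower bounds match it. The first permits arbitrary retraining of all surviving weights and biases. The second concerns a network with positive weights and applies to every nondecreasing convex approximant, hence to ReLU networks with nonnegative weights of any architecture. For $q<1$, allowing both duplication of neurons and changes of sign reduces the cost to $\varepsilon^{-2\theta}$ at every fixed depth. The dependence of the exponent on depth is therefore a limitation of pruning rather than of sparse approximation.

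## 1 Introduction

Pruning removes connections from a trained network and then adjusts the remaining ones. It often reduces the number of weights greatly at little cost in accuracy (Han et al., 2016). A theory of pruning should predict the attainable size from properties of the trained weights.

Yang et al. (2022) proposed the $\ell_q$-norm of each neuron's weight vector as such a property. Using the sparse linear approximation bounds of Wang et al. (2014), they showed that keeping $m$ inputs per neuron gives error $O(m^{1/2-1/q})$. For selection by magnitude, their bound is $O(m^{1-1/q})$. These bounds concern the number of inputs of each neuron, whereas the compression ratio depends on the total number of weights. In a wide network, each retained neuron may use its own $m$ inputs, so about $m^L$ weights can survive. Their result thus guarantees error $\varepsilon$ with $O(\varepsilon^{-2L\theta})$ weights, where $\theta=q/(2-q)$.

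Other work does not determine the right exponent. For $q=1$, E and Wojtowytsch (2020) obtain tree-shaped approximants with the same growth in depth, which also occurs in nested Monte Carlo estimation (Rainforth et al., 2018). Path sampling (Barron and Klusowski, 2018; Theisen et al., 2019) achieves error $O(M^{-1/2})$ with $M$ paths, but its constant can grow with the width when only the norms of neurons are bounded. Baykal et al. (2018) give data-dependent guarantees, and El Cheairi et al. (2025) study the compression of wide multilayer perceptrons. Wang et al. (2026) obtain width-independent bounds for analytic activations in fixed input dimension. Lower bounds are known for neuron pruning of random networks (Ferrè et al., 2026). They are also known for monotone and input-convex networks, through circuit complexity and extension complexity (Mikulincer and Reichman, 2022; Hertrich and Loho, 2024). These lower bounds do not give pruning rates under norm constraints.

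In this paper, we ask how the soft sparsity of individual neurons translates into the total size of the best pruned network, and whether retraining changes the answer. We show that the exact exponent is $2(\theta+\cdots+\theta^L)$ and that retraining cannot improve it. To our knowledge, the upper bound is new for $q<1$ and $L\ge2$, and the matching lower bounds are new for all $q\le 1$ and $L\ge2$. The two rates of Yang et al. turn out to be the endpoints of one family. With $M$ weights in total, the optimal error has exponent $1/q-1/2$ at depth one, and this exponent decreases to $1/q-1$ as the depth grows.

## 2 Problem formulation

We use the setting of Yang et al. (2022), with the biases written explicitly. The input $X=(x_1,\dots,x_p)$ has distribution $\mu_X$. A pre-trained $L$-layer network is given by
$$f_i^{(0)}=x_i,\qquad g_i^{(k)}=b_i^{(k)}+\sum_{j=1}^{n_{k-1}}w_{ij}^{(k-1)}f_j^{(k-1)},\qquad f_i^{(k)}=\sigma\bigl(g_i^{(k)}\bigr),\qquad f_T=g_1^{(L)},$$
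where $\sigma$ is $\rho$-Lipschitz. The *size* of a network is its number of nonzero weights. Counting also the biases of the neurons in use would change a nonzero size by at most a constant factor.

A *retrained subnetwork* $f_S$ of $f_T$ has the same neurons and activation, and every weight that is zero in $f_T$ remains zero. All its other weights and all its biases are arbitrary real numbers. In particular, its neurons need not approximate the original neurons. A *rescaled subnetwork* is the special case in which each weight is multiplied by a nonnegative factor and the biases are unchanged.

Let $\mathcal N_{L,q}$ be the class of $L$-layer networks with $\sigma(x)=\max\{x,0\}$, inputs in $[-1,1]^p$, and
$$|b_i^{(k)}|^q+\sum_j|w_{ij}^{(k-1)}|^q\le1\quad\text{for every neuron}.$$
The dimension $p$ and the widths are unrestricted. The quantity of interest is
$$\mathcal E_{L,q}(M)=\sup_{f_T\in\mathcal N_{L,q},\ \mu_X}\ \inf\bigl\{\|f_T-f_S\|_2:\ f_S\text{ is a retrained subnetwork of size at most }M\bigr\}.$$
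If the response is $Y=f_T(X)$, then $\|f_T-f_S\|_2^2$ is the generalization error of $f_S$. Our lower bounds therefore apply to that error as well.

**Notation.** For a vector, $\|w\|_q=(\sum_j|w_j|^q)^{1/q}$. For a function, $\|f\|_1$ and $\|f\|_2$ are the $L_1(\mu_X)$- and $L_2(\mu_X)$-norms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $L$ and $q$. Throughout,
$$\alpha=\frac1q-\frac12,\qquad \theta=\frac1{2\alpha}=\frac q{2-q},\qquad \kappa_k=2\sum_{j=1}^k\theta^j .$$
Thus $\kappa_0=0$, $\kappa_k=\theta(2+\kappa_{k-1})$, and $(1-q)\kappa_k\le q$.

## 3 Characterization of the optimal pruning rate

We begin with an upper bound that holds for every Lipschitz activation.

**Theorem 1 (Upper bound).** *Let $0<q\le1$. For $k=0,\dots,L-1$, let $t_k,B_k>0$ satisfy $\max_i\|w_i^{(k)}\|_q\le t_k$ and $\max_j\|f_j^{(k)}\|_2\le B_k$. Put*
$$V_L=\sum_{s=1}^L\rho^{s-1}t_{L-1}\cdots t_{L-s}B_{L-s}.$$
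*For every $0<\varepsilon\le1$, there is a rescaled subnetwork $f_S$ of size at most $2L\varepsilon^{-\kappa_L}$ with $\|f_T-f_S\|_2\le2V_L\varepsilon$.*

All proofs are in the appendices.

**Remark 1.** The factor $V_L$ is the one in Theorem 1 of Yang et al. (2022). The improvement is in the exponent of the total size, as the following table shows.

| $q$ | Equal number of inputs per neuron: $2L\theta$ | Optimal: $\kappa_L$ |
|---|---|---|
| $1/2$ | $2L/3$ | $1-3^{-L}$ |
| $2/3$ | $L$ | $2-2^{1-L}$ |
| $1$ | $2L$ | $2L$ |

The main result is that no retraining method does better.

**Theorem 2 (Lower bound under arbitrary retraining).** *Fix $L\ge1$ and $0<q\le1$. There are $c,\varepsilon_0>0$ such that for every $0<\varepsilon\le\varepsilon_0$, some $f_T\in\mathcal N_{L,q}$ with nonnegative weights and some $\mu_X$ have the following property. Every retrained subnetwork with $\|f_T-f_S\|_1\le\varepsilon$ has size at least $c\,\varepsilon^{-\kappa_L}$.*

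On $\mathcal N_{L,q}$ we may take $t_k=B_k=\rho=1$, so $V_L=L$. Since $\|f\|_1\le\|f\|_2$, the two theorems give the exact rate.

**Corollary 3 (Optimal rate).** *For fixed $L\ge1$ and $0<q\le1$, and all $M\ge1$,*
$$\mathcal E_{L,q}(M)\asymp M^{-1/\kappa_L},\qquad
\frac1{\kappa_L}=\begin{cases}\dfrac{1/q-1}{1-\theta^L},&q<1,\\[2mm] \dfrac1{2L},&q=1.\end{cases}$$

**Remark 2.** The powers of $\theta$ have an informal explanation. Consider a neuron with $n$ weights equal to $n^{-1/q}$. Dropping half of its inputs can cause an error of order $n^{1/2-1/q}$, even after reweighting. If each input instead has error $h$, the kink of the ReLU can make these errors add with a common sign, giving $n^{1-1/q}h$. The two errors agree when $h=n^{-1/2}$. To reach this accuracy, each input neuron needs $n^{\theta}$ inputs of its own. The difficulty in Theorem 2 is to show that large or negative retrained weights cannot cancel the accumulated error.

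The network in Theorem 2 has many zero weights, which a subnetwork may not use. The next result removes every restriction on connections and restricts signs instead.

**Theorem 4 (Lower bound for any architecture with nonnegative weights).** *The constants, network and distribution in Theorem 2 can be chosen so that the following also holds. If $G:[-1,1]^p\to\mathbb R$ is convex and nondecreasing in each coordinate, and $\|f_T-G\|_1\le\varepsilon$, then $G$ depends on at least $c\,\varepsilon^{-\kappa_L}$ coordinates. This conclusion also holds for a network in $\mathcal N_{L,q}$ all of whose weights are strictly positive.*

**Remark 3.** A ReLU network with nonnegative weights and arbitrary biases is convex and nondecreasing. Its size is at least the number of coordinates on which it depends. Hence $\kappa_L$ is also the exact exponent for sign-preserving pruning of fully dense networks. For the network in Theorem 4, extra neurons, layers and connections do not help as long as the weights stay nonnegative.

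When both restrictions are lifted, the exponent no longer depends on depth.

**Proposition 5 (Duplication with signs).** *Let $0<q<1$. For every $f_T\in\mathcal N_{L,q}$, every $\mu_X$ and every $M\ge1$, some $L$-layer ReLU network $f$ of size at most $M$ satisfies $\|f_T-f\|_2\lesssim M^{1/2-1/q}$.*

**Remark 4.** The proof subtracts copies of a neuron that have been approximated to different accuracies. This idea is multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), which Syed and Wang (2023) applied to repeatedly nested expectations. We include the proposition for comparison. For $q<1$, it shows that the functions in Theorems 2 and 4 have approximants of size $O(\varepsilon^{-2\theta})$. For $L\ge2$, this is polynomially smaller than any equally accurate retrained subnetwork.

## 4 An adaptive backward pruning algorithm

Like the procedure of Yang et al. (2022), the algorithm behind Theorem 1 moves from the output toward the input. At each neuron it keeps the large weights and samples the small ones, which is the standard refinement of Maurey's argument for $\ell_q$-hulls. The additional step is to pass an error tolerance along each surviving connection. A neuron reached only through small weights receives a loose tolerance and is pruned more heavily.

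**Algorithm 1 (Backward pruning with propagated tolerances).** Retain the output neuron and give it tolerance $\varepsilon$. For $k=L,\dots,1$, do the following.

1. For each retained neuron $i$ in layer $k$, with tolerance $\delta_i$, set
$$\tau_i=\delta_i^{2/(2-q)},\qquad a_{ij}=|w_{ij}^{(k-1)}|/t_{k-1},\qquad r_{ij}=\max\{a_{ij},\tau_i\},\qquad \delta_{ij}=\delta_i\,r_{ij}^{\,q-1}.$$
2. Independently keep each nonzero weight of such a neuron with probability $a_{ij}/r_{ij}$. Multiply it by $r_{ij}/a_{ij}$ if it is kept. Set all other weights entering layer $k$ to zero.
3. Retain neuron $j$ in layer $k-1$ if some connection $(i,j)$ was kept. Its tolerance is the minimum of $\delta_{ij}$ over the kept connections.

The algorithm makes one backward pass and uses no data. Appendix A shows that its expected size is at most $L\varepsilon^{-\kappa_L}$ and its expected error is at most $V_L\varepsilon$.

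## 5 Conclusion

We have determined the worst-case number of weights needed to prune a ReLU network with $\ell_q$-bounded neurons, up to constants, for every fixed depth and every $0<q\le1$. Data-free rescaling attains the optimal order. Neither arbitrary retraining on the existing connections nor sign-preserving rewiring improves it.

Three questions remain. First, the constants in our lower bounds decay with $L$, so the results do not give the joint dependence on $L$ and $\varepsilon$. Second, the lower bounds use the shape of the ReLU, and smooth activations may admit smaller exponents. Third, one may allow arbitrary signs and new connections while keeping the original widths, as the formulation of Yang et al. (2022) does. Theorem 1 applies in that model, but our lower bounds do not, and Proposition 5 may need more neurons than are available.

# Appendices

## A Proof of Theorem 1

Fix a retained neuron $i$ in layer $k$ with tolerance $\delta\le1$. Drop the index $i$ from $w_{ij}$, $a_{ij}$, $r_{ij}$ and $\tau_i$, and write $t=t_{k-1}$. We have
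$$\sum_ja_j^q\le1,\qquad \tau^{2-q}=\delta^2,\qquad \tau^q=\delta^{2\theta},\qquad \delta\tau^{q-1}=\delta^\theta.$$
In particular $\delta_{ij}\le\delta^\theta\le1$, so all tolerances are at most one.

Let $\tilde w_j$ be the new weights. With expectations over this neuron's sampling, $\mathbb E\tilde w_j=w_j$ and $\mathbb E|\tilde w_j|=|w_j|$. By independence,
$$\mathbb E\Bigl\|\sum_j(\tilde w_j-w_j)f_j^{(k-1)}\Bigr\|_2^2\le t^2B_{k-1}^2\sum_{a_j<\tau}a_j\tau\le t^2B_{k-1}^2\delta^2. \tag{1}$$
Since $r_j\ge a_j$,
$$\sum_j|w_j|\delta_{ij}=t\delta\sum_ja_jr_j^{q-1}\le t\delta. \tag{2}$$
Write $\kappa=\kappa_{k-1}$. Using $a_j/r_j\le(a_j/r_j)^q$ and $(1-q)\kappa\le q$, we obtain
$$\sum_j\frac{a_j}{r_j}\,\delta_{ij}^{-\kappa}\le\delta^{-\kappa}\sum_ja_j^q\,r_j^{(1-q)\kappa-q}\le\delta^{-\kappa}\tau^{(1-q)\kappa-q}=\delta^{-\theta\kappa-2\theta}=\delta^{-\kappa_k}. \tag{3}$$

**Size.** Let $\Phi_k$ be the sum of $\delta_i^{-\kappa_k}$ over the retained neurons of layer $k$. Let $\Psi_k$ be the sum of $\delta_{ij}^{-\kappa_{k-1}}$ over the kept connections entering layer $k$. The number of these connections is at most $\Psi_k$. Step 3 gives $\Phi_{k-1}\le\Psi_k$, and (3) gives $\mathbb E\Psi_k\le\mathbb E\Phi_k$. Since $\Phi_L=\varepsilon^{-\kappa_L}$, the expected size is at most $L\varepsilon^{-\kappa_L}$.

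**Error.** Let $\mathcal H_k$ be the $\sigma$-field generated by the sampling of the weights entering layers $k+1,\dots,L$. It determines the retained neurons of layer $k$ and their tolerances. Put $V_0=0$ and $V_k=t_{k-1}(B_{k-1}+\rho V_{k-1})$, which agrees with the definition of $V_L$. Using tildes for the pruned network, we claim that every retained neuron satisfies
$$\mathbb E\bigl[\|\tilde g_i^{(k)}-g_i^{(k)}\|_2\mid\mathcal H_k\bigr]\le V_k\delta_i .$$
We use induction on $k$ and the decomposition
$$\tilde g_i^{(k)}-g_i^{(k)}=\sum_j(\tilde w_j-w_j)f_j^{(k-1)}+\sum_j\tilde w_j\bigl(\tilde f_j^{(k-1)}-f_j^{(k-1)}\bigr).$$
By (1), the first sum contributes at most $tB_{k-1}\delta_i$. The second sum vanishes when $k=1$. When $k>1$, the $\tilde w_j$ are $\mathcal H_{k-1}$-measurable, and $\tilde w_j\ne0$ implies that $j$ is retained with tolerance at most $\delta_{ij}$. Given $\mathcal H_{k-1}$, the second sum therefore has expected norm at most $\rho V_{k-1}\sum_j|\tilde w_j|\delta_{ij}$. By (2), the expectation of this bound given $\mathcal H_k$ is at most $\rho V_{k-1}t\delta_i$. This proves the claim.

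It follows that
$$\mathbb E\Bigl[\frac{\|f_T-f_S\|_2}{V_L\varepsilon}+\frac{\operatorname{size}(f_S)}{L\varepsilon^{-\kappa_L}}\Bigr]\le2,$$
so both terms are at most $2$ for some outcome. ∎

## B Proof of Theorem 2

### B.1 The network

From now on, $\sigma$ is the ReLU. Let $m$ be a real number, sufficiently large in terms of $L$ and $q$. Put
$$m_k=\bigl\lceil m^{\theta^{L-k}}\bigr\rceil,\qquad N_k=m_1\cdots m_k.$$
Since $\alpha\theta=1/2$,
$$m_k^{-\alpha}\asymp m_{k+1}^{-1/2},\qquad N_L\ge m^{\alpha\kappa_L}. \tag{4}$$
Define functions of variables in $[-3,3]$ by
$$T_1(x)=\frac{m_1^{-1/q}}7\sum_{i=1}^{m_1}x_i,\qquad
T_{k+1}\bigl((y_i,z_i,x_i)_{i}\bigr)=\frac{m_{k+1}^{-1/q}}7\sum_{i=1}^{m_{k+1}}\sigma\bigl(y_i+z_i+T_k(x_i)\bigr).$$
In the second formula, $y_i$ and $z_i$ are scalars, $x_i$ is a complete input vector for $T_k$, and the *blocks* $(y_i,z_i,x_i)$ consist of disjoint variables. We call the variables of type $y$ or $z$ *offsets*. The other $N_k$ variables of $T_k$ are its *leaves*. By induction, $|T_k|\le1$.

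The function $X\mapsto T_L(3X)$ is computed by an $L$-layer tree-shaped network with nonnegative weights. The neurons $\sigma(y+z+T_k(x))$ lie in layer $k$. When $k\ge2$, each offset reaches its neuron through a private chain of $k-1$ neurons carrying $y+3$ or $z+3$, and a bias of $-6$ removes the two shifts. For every neuron, the $q$-th powers of the absolute values of the weights and bias sum to at most $9$. Let $\lambda=10^{1/q}$. Divide all weights by $\lambda$, and divide the biases of layer $k$ by $\lambda^k$. This gives
$$f_T(X)=\lambda^{-L}T_L(3X),\qquad f_T\in\mathcal N_{L,q}. \tag{5}$$

A *ramp* is an affine function of one variable whose values are clipped to a closed interval, possibly unbounded or a single point. Applying an affine map or $\sigma$ to a ramp gives a ramp. Hence every retrained chain computes a ramp.

Let $\mathcal S_1(M)$ consist of the affine functions of at most $M$ leaves. Let $\mathcal S_{k+1}(M)$ consist of the functions
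$$c_0+\sum_{i=1}^{m_{k+1}}c_i\,\sigma\bigl(\phi_i(y_i)+\chi_i(z_i)+G_i(x_i)\bigr), \tag{6}$$
where the $c_i$ are real, the $\phi_i$ and $\chi_i$ are ramps, $G_i\in\mathcal S_k(M_i)$, and $\sum_iM_i\le M$. Each class is closed under multiplication by constants and addition of constants. After undoing the scaling in (5), every retrained subnetwork of size at most $M$ belongs to $\mathcal S_L(M)$.

### B.2 Two lemmas

**Lemma 6.** *For independent uniform signs $\xi_i$ and real numbers $b$ and $a_i$,*
$$\mathbb P\Bigl(\bigl|b+\sum_ia_i\xi_i\bigr|\ge\|a\|_2/2\Bigr)\ge3/16.$$

*Proof.* The absolute value has the same law as $|Z|$, where $Z=b\xi_0+\sum_ia_i\xi_i$ and $\xi_0$ is another independent sign. Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(Z^2\ge\mathbb EZ^2/4)\ge3/16$. ∎

The next lemma bounds the contribution of one retrained neuron to a second difference. To contribute, the neuron must either put its kink in the right place or differ visibly from the original neuron on the grid $\Gamma=\{-2,-1,0,1,2\}^2$.

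**Lemma 7.** *Fix $c\in\mathbb R$, ramps $\phi,\chi$, functions $G,T$, and $0<h\le1/2$. Define*
$$\psi_x(u,v)=c\,\sigma\bigl(\phi(u-T(x))+\chi(v)+G(x)\bigr),$$
$$e(x)=\max_{(u,v)\in\Gamma}\bigl|\psi_x(u,v)-\psi_x(0,0)-\sigma(u+v)\bigr|,$$
$$D(x,v)=\psi_x(h-v,v)-2\psi_x(-v,v)+\psi_x(-h-v,v).$$
*There are constants $A_0,A_1,A_2$, independent of $x$, such that $G^v=A_0G+A_1v+A_2$ satisfies, for every $x$,*
$$\int_{-1/2}^{1/2}|D(x,v)|\,dv\le h\int_{-1/2}^{1/2}\mathbf 1\{|G^v(x)-T(x)|<h\}\,dv+36\,h\,e(x).$$

*Proof.* Represent $\phi$ and $\chi$ as clippings of $ay+b$ and $a'z+b'$. If $a\ne0$, set
$$G^v=\bigl(G+b+b'+(a'-a)v\bigr)/a.$$
Otherwise set $G^v=0$. Fix $x$, and write $\psi=\psi_x$ and $e=e(x)$.

*Case $e\ge1/4$.* Since $\chi$ is monotone, its maximum on $[-2,2]$ is attained at some $v_*\in\{-2,2\}$. Let $H(u)=\psi(u,v_*)$. For fixed $s$ and $s'$, the quantity $|\sigma(s+r)-\sigma(s'+r)|$ is nondecreasing in $r$. Therefore
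$$|D(x,v)|\le|H(h-v)-H(-v)|+|H(-v)-H(-h-v)|.$$
The function $H$ is monotone, and its total variation on $[-2,2]$ is $|H(2)-H(-2)|\le4+2e$. Each of the two terms has integral at most $h$ times this variation. The integral of $|D|$ is thus at most $2h(4+2e)\le36he$.

*Case $e<1/4$.* The differences $\psi(-1,2)-\psi(-2,2)$ and $\psi(2,2)-\psi(1,2)$ are at least $1-2e>0$. So the ramp $u\mapsto\phi(u-T(x))$ is nonconstant on both $[-2,-1]$ and $[1,2]$. It is therefore not clipped on $[-1,1]$. The same argument applies to $\chi$. On $[-1,1]^2$ we then have
$$\psi(u,v)=c\,\sigma\bigl(a(u-T(x))+a'v+G(x)+b+b'\bigr).$$
Since $\psi(1,1)-2\psi(0,0)+\psi(-1,-1)\ge2-2e>0$, convexity of $\sigma$ forces $c>0$. Both $\psi(0,1)$ and $\psi(1,1)$ exceed $\psi(0,0)\ge0$, so the neuron is active at these two points. Hence
$$ca=\psi(1,1)-\psi(0,1)\in[1-2e,\,1+2e].$$
In particular $a>0$, and $\psi(s-v,v)=ca\,\sigma(s+G^v(x)-T(x))$ for $|s|,|v|\le1/2$. It follows that
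$$0\le D(x,v)\le(1+2e)\,h\,\mathbf 1\{|G^v(x)-T(x)|<h\}.$$
Integrating over $v$ finishes the proof. ∎

### B.3 Induction on depth

The induction needs a lower bound in probability, which is stronger than a lower bound in norm.

**Proposition 8.** *For $1\le k\le L$, there are a distribution $\nu_k$ on the domain of $T_k$ and numbers $\delta_k\gtrsim m_k^{-\alpha}$ and $\beta_k\gtrsim1$ such that*
$$\nu_k\bigl(|G-T_k|\ge\delta_k\bigr)\ge\beta_k\qquad\text{for all }G\in\mathcal S_k(2^{-k}N_k).$$

*Proof.* Let $\nu_1$ be uniform on $\{-1,1\}^{m_1}$. Condition on the coordinates used by $G$, and apply Lemma 6 to the at least $m_1/2$ others. This gives the claim with $\delta_1=m_1^{-\alpha}/21$ and $\beta_1=3/16$.

Assume the claim for $k$. Put
$$n=m_{k+1}\ge4,\qquad \beta=\beta_k,\qquad h=\min\{\delta_k,n^{-1/2}\},\qquad\Delta=\beta nh/2880.$$
By (4), $h\asymp n^{-1/2}$. Let $F=7n^{1/q}T_{k+1}$.

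We define 28 input distributions. In each of them, the $x_i$ are independent with law $\nu_k$, and $y_i=u_i-T_k(x_i)$ and $z_i=v_i$. Thus $F=\sum_i\sigma(u_i+v_i)$. The pairs $(u_i,v_i)$ are independent of each other and of all the $x_i$. They are chosen as follows.

* For each $\omega\in\Gamma$, let $(u_i,v_i)$ equal $\omega$ or $(0,0)$ according to a fair coin. This gives 25 distributions.
* For each $j\in\{-1,0,1\}$, let $v_i$ be uniform on $[-1/2,1/2]$ and let $u_i=jh-v_i$. This gives three distributions.

All coordinates lie in $[-3,3]$. Let $\nu_{k+1}$ be the equal mixture of these distributions.

Fix $\tilde F\in\mathcal S_{k+1}(2^{-k-1}N_{k+1})$, written as in (6). Let $\eta$ be the largest of the 28 probabilities of the event $|\tilde F-F|\ge\Delta$. We show that $\eta\ge\beta/1224$. Apply Lemma 7 with $T=T_k$ to the $i$-th term of (6), and call the resulting objects $\psi_i$, $e_i$, $D_i$ and $G_i^v$. They are evaluated at independent $x_i\sim\nu_k$ and $v_i$ uniform on $[-1/2,1/2]$.

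*Step 1: the neurons keep their shape on average.* For $\omega=(u,v)\in\Gamma$, let $e_{i\omega}=\psi_i(u,v)-\psi_i(0,0)-\sigma(u+v)$. Under the distribution indexed by $\omega$, and given all the $x_i$, the error $\tilde F-F$ is a constant plus $\frac12\sum_i\xi_ie_{i\omega}$ with independent uniform signs $\xi_i$. Lemma 6 gives
$$\mathbb P\Bigl(\sum_ie_{i\omega}^2\ge16\Delta^2\Bigr)\le\frac{16}3\eta\le6\eta.$$
So with probability at least $1-150\eta$, we have $\sum_ie_i^2\le400\Delta^2$ and hence $\sum_ie_i\le20\Delta\sqrt n\le\beta n/144$. The event $E=\{\sum_ie_i\le\beta n/144\}$ depends only on the $x_i$, and
$$\mathbb P(E)\ge1-150\eta. \tag{7}$$

*Step 2: the second difference must be large.* Couple the last three distributions by using the same $x_i$ and $v_i$. The second difference in $j$ is $nh$ for $F$ and $\sum_iD_i$ for $\tilde F$. Since $4\Delta\le\beta nh/8$,
$$\mathbb P\Bigl(\sum_iD_i\ge nh(1-\beta/8)\Bigr)\ge1-3\eta. \tag{8}$$

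*Step 3: too many kinks are misplaced.* At least $n/2$ indices satisfy $M_i\le2^{-k}N_k$. For each such $i$ and each fixed $v$, the function $G_i^v$ lies in $\mathcal S_k(2^{-k}N_k)$. The induction hypothesis gives $\nu_k(|G_i^v-T_k|<h)\le1-\beta$. By Lemma 7,
$$\mathbb E\Bigl[\mathbf 1_E\sum_i|D_i|\Bigr]\le nh(1-\beta/2)+36h\cdot\frac{\beta n}{144}=nh(1-\beta/4).$$
Combining Markov's inequality with (7) and (8), we obtain
$$1-153\eta\le\frac{1-\beta/4}{1-\beta/8}\le1-\frac\beta8.$$
Thus $\eta\ge\beta/1224$.

The class $\mathcal S_{k+1}(2^{-k-1}N_{k+1})$ is invariant under scaling. The claim for $k+1$ therefore holds with $\beta_{k+1}=\beta/(28\cdot1224)$ and $\delta_{k+1}=n^{-1/q}\Delta/7\gtrsim n^{-\alpha}$. ∎

To prove Theorem 2, take $f_T$ from (5) and let $3X$ have law $\nu_L$. By Proposition 8, every retrained subnetwork of size at most $2^{-L}N_L$ has $L_1$ error at least $\lambda^{-L}\beta_L\delta_L\ge c_1m^{-\alpha}$, where $c_1>0$ depends only on $L$ and $q$. For small $\varepsilon$, choose $m$ so that $c_1m^{-\alpha}=3\varepsilon$. Then (4) gives $2^{-L}N_L\gtrsim\varepsilon^{-\kappa_L}$. ∎

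## C Proof of Theorem 4

We use the same functions $T_k$. The plan is to move the input randomly so that $T_L$ decreases on average, while no coordinate read by the approximant decreases on average. Jensen's inequality then prevents a nondecreasing convex approximant from following $T_L$. Such couplings are the classical certificates for convex order (Strassen, 1965). The work lies in making the law of the moved input bounded by a multiple of one distribution that does not depend on the approximant.

For measures, $P\le CQ$ means that $P(A)\le CQ(A)$ for every event $A$.

**Lemma 9.** *There is an absolute constant $C_0\ge1$ such that the following holds for all sufficiently large $d$ and all integers $1\le r\le2\sqrt d$. Let $\xi$ be uniform on $\{0,1\}^d$, and let $A$ be the event that $\xi$ has at most $d/2+2\sqrt d$ ones. On $A$, form $\xi'$ by changing a uniformly chosen set of $r$ zeros to ones. Then $\mathbb P(A)\ge15/16$, and $\mathbb P(A,\ \xi'=\omega)\le C_02^{-d}$ for every $\omega\in\{0,1\}^d$.*

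*Proof.* The first claim is Chebyshev's inequality. For the second, the probability is zero unless $\omega$ has $j+r$ ones with $0\le j\le d/2+2\sqrt d$. In that case, symmetry gives
$$2^d\,\mathbb P(A,\ \xi'=\omega)=\frac{\binom dj}{\binom d{j+r}}\le\Bigl(\frac{j+r}{d-j-r}\Bigr)^r\le\Bigl(\frac{1+8/\sqrt d}{1-8/\sqrt d}\Bigr)^{2\sqrt d}.$$
The last expression tends to $e^{32}$. ∎

**Proposition 10.** *Let $C=2C_0$. For $1\le k\le L$, there are finitely supported distributions $P_k\le2Q_k$ on the domain of $T_k$ and a number $\gamma_k\gtrsim m_k^{-\alpha}$ with the following property. For every set $S$ of at most $10^{-k}N_k$ leaves, there is a pair of random inputs $(U,U')$ such that:*

1. *$U$ has law $P_k$, and the law of $U'$ is at most $CQ_k$.*
2. *$\mathbb E[U'_j\mid U]\ge U_j$ whenever $j$ is an offset or belongs to $S$.*
3. *The quantity $T_k(U)-\mathbb E[T_k(U')\mid U]$ is nonnegative, and it is at least $\gamma_k$ with probability at least $9/10$.*

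*Proof.* For $k=1$, let $P_1=Q_1$ be uniform on $\{0,-1\}^{m_1}$. Choose $d=\lfloor m_1/2\rfloor$ coordinates outside $S$, and apply Lemma 9 to their negatives with $r=\lceil\sqrt d\rceil$. Outside the event of that lemma, set $U'=U$. The law of $U'$ is at most $(C_0+1)Q_1\le CQ_1$, and the claim holds with $\gamma_1=m_1^{-1/q}r/7$.

Assume the claim for $k$. Put
$$n=m_{k+1},\qquad h=\min\{\gamma_k,n^{-1/2}\}\asymp n^{-1/2},\qquad \pi=1/(C+1).$$
We use four types of block $(y,z,x)$.

| Type | $x$ | $(y,z)$ | $\sigma(y+z+T_k(x))$ |
|---|---|---|---|
| high | law $P_k$ | $(1-T_k(x),\,0)$ | $1$ |
| low | law $P_k$ | $(h-T_k(x),\,0)$ | $h$ |
| zero | law $Q_k$ | $(-T_k(x),\,0)$ | $0$ |
| off | all coordinates $-3$ | $(-3,-3)$ | $0$ |

The type of a block can be read from its coordinates. Under $P_{k+1}$, the $n$ blocks are independent and are high, low or off with probabilities $\pi$, $\pi$ and $(C-1)\pi$. Under $P^\circ$, they are independent and are high or zero with probabilities $\pi$ and $C\pi$. Set $Q_{k+1}=(P_{k+1}+P^\circ)/2$. None of these distributions depends on $S$.

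Now fix $S$ with $|S|\le10^{-k-1}N_{k+1}$. Call a block *heavy* if it contains more than $10^{-k}N_k$ elements of $S$. At most $n/10$ blocks are heavy. For a block $i$ that is not heavy, apply the induction hypothesis to its part of $S$, and let $K_i(x,\cdot)$ be the conditional law of the second input given that the first equals $x$. For a heavy block, let $K_i(x,\cdot)$ be the point mass at $x$. In both cases, the distribution $R_i=\int K_i(x,\cdot)\,P_k(dx)$ satisfies $R_i\le CQ_k$.

We construct $U'$ from $U\sim P_{k+1}$ using two operations.

*Reset.* This operation acts independently on the blocks.

* A high block is unchanged.
* A low block becomes $(-T_k(x'),0,x')$, where $x'\sim K_i(x_i,\cdot)$.
* An off block becomes $(-T_k(x'),0,x')$, where $x'\sim(CQ_k-R_i)/(C-1)$.

The last measure is a probability distribution because $R_i\le CQ_k$. Since $\pi R_i+\pi(CQ_k-R_i)=C\pi Q_k$, the reset maps $P_{k+1}$ exactly to $P^\circ$.

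*Promotion.* Call a block *bad* if it is not off and
$$\int T_k(x')\,K_i(x_i,dx')>T_k(x_i)-h.$$
By property 3 at depth $k$, the expected number of bad blocks is at most $2\pi(n/10+n/10)=2\pi n/5$. Put $d=\lfloor\pi n/2\rfloor$ and $r=\lceil hd\rceil\le2\sqrt d$.

Suppose that at most $d$ blocks are bad and at least $d$ blocks are not off. Choose a set $I$ of $d$ blocks that are not off and that include all the bad ones. Make this choice by a fixed rule that uses only the set of off blocks and the vectors $x_i$. Given these data, the high and low labels are independent fair bits.

Let $A$ be the event that $I$ is defined, that $I$ contains at most $d/2+2\sqrt d$ high blocks, and that the total number $\ell$ of low blocks is at least $3d/2$. The counts of bad blocks and of low blocks have variance at most $n$, and $\mathbb E\ell=\pi n$. Chebyshev's inequality and Lemma 9 give $\mathbb P(A)\ge15/16-O(1/n)\ge9/10$ for large $m$, uniformly in $S$.

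On $A$, choose a uniform set of $r$ low blocks in $I$ and make them high, leaving their $x_i$ unchanged. Then apply the reset, and call the result $U'$. Outside $A$, set $U'=U$.

*Property 1.* Condition on the set of off blocks, the vectors $x_i$, and the labels outside $I$. Promotion changes none of these. By Lemma 9, the law of the promoted input, restricted to outcomes in $A$, is at most $C_0P_{k+1}$. The additional restriction on $\ell$ only decreases this measure. After the reset, the measure is at most $C_0P^\circ$. The law of $U'$ is therefore at most $C_0P^\circ+P_{k+1}\le CQ_{k+1}$.

*Property 2.* It suffices to consider $U\in A$. High blocks do not change. The coordinates of an off block start at their minimum and cannot decrease.

In a low block, $z_i$ does not change. The vector $x_i$ either stays fixed or moves according to $K_i$, so its coordinates satisfy the required inequalities, and $\mathbb E[T_k(x_i')\mid U]\le T_k(x_i)$. For the remaining coordinate,
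$$\mathbb E[y_i'\mid U]=\mathbb P(i\text{ is promoted}\mid U)-\mathbb E[T_k(x_i')\mid U].$$
If $i\in I$, the probability of promotion is at least $r/d\ge h$. If $i\notin I$, the block is neither promoted nor bad, so $\mathbb E[T_k(x_i')\mid U]\le T_k(x_i)-h$. In both cases, $\mathbb E[y_i'\mid U]\ge h-T_k(x_i)=y_i$.

*Property 3.* On $A$, the sum of the block outputs decreases by
$$\ell h-r\ge dh/2-1\ge dh/4,$$
since $dh\asymp\sqrt n$ is large. Outside $A$, it does not change. We may take $\gamma_{k+1}=n^{-1/q}dh/28\gtrsim n^{-\alpha}$. ∎

To prove Theorem 4, let $G$ be convex and nondecreasing on the domain of $T_L$. Suppose that it depends on a set $S$ of at most $10^{-L}N_L$ leaves, and on any number of offsets. Take $(U,U')$ from Proposition 10. By Jensen's inequality and property 2,
$$\mathbb E[G(U')\mid U]\ge G\bigl(\mathbb E[U'\mid U]\bigr)\ge G(U).$$
Properties 3 and 1 now give
$$\tfrac9{10}\gamma_L\le\mathbb E\bigl[T_L(U)-T_L(U')\bigr]\le\mathbb E|T_L-G|(U)+\mathbb E|T_L-G|(U')\le(2+C)\int|T_L-G|\,dQ_L.$$

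Take $f_T$ from (5), and let $3X$ have law $(\nu_L+Q_L)/2$. After decreasing $c_1$, both this bound and the bound of Appendix B give $L_1$ error at least $c_1m^{-\alpha}$. Choose $m$ so that $c_1m^{-\alpha}=3\varepsilon$. By (4), $10^{-L}N_L\gtrsim\varepsilon^{-\kappa_L}$, which proves both lower bounds for the same network and distribution.

Finally, the norm constraints for the network (5) hold strictly. Add a sufficiently small positive number to every weight, including the zero weights. The network remains in $\mathcal N_{L,q}$, and its output changes by at most $\varepsilon$ on $[-1,1]^p$. The approximants just considered still have error at least $2\varepsilon$, which proves the last assertion. ∎

## D Proof of Proposition 5

We show by induction on $k$ that for every $M\ge1$, each linear part $g=b+\sum_jw_jf_j^{(k-1)}$ has a $k$-layer approximant of size at most $M$ and error $\lesssim M^{-\alpha}$.

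For $l\ge0$, let $F_{j,l}$ be $\sigma$ applied to an approximant of $g_j^{(k-1)}$ of size at most $2^l$. When $k=1$, take $F_{j,l}=x_j$ instead. Put $F_{j,-1}=0$ and $\Delta_{j,l}=F_{j,l}-F_{j,l-1}$. Then $\|\Delta_{j,l}\|_2\lesssim2^{-l\alpha}$, and
$$g=b+\sum_j\sum_{l\ge0}w_j\Delta_{j,l}\quad\text{in }L_2(\mu_X).$$
Each term can be computed with at most $2^{l+2}$ weights.

Fix $s>0$. For $w_j\ne0$, let $a_{j,l}=s|w_j|2^{-l/q}$ and $\pi_{j,l}=\min\{1,a_{j,l}\}$. Keep the term $(j,l)$ independently with probability $\pi_{j,l}$, and divide it by $\pi_{j,l}$ if it is kept. Since $q<1$ and $a_{j,l}$ is geometric in $l$,
$$\sum_{j,l}2^l\pi_{j,l}=\sum_j(s|w_j|)^q\sum_{l\ge0}\min\{a_{j,l}^{-q},\,a_{j,l}^{1-q}\}\lesssim s^q.$$
Thus finitely many terms are kept almost surely, and the expected size is $\lesssim s^q$. By independence, the expected squared error is at most a constant times
$$\sum_{a_{j,l}<1}\frac{w_j^2\,2^{-2l\alpha}}{a_{j,l}}=s^{-2}\sum_{a_{j,l}<1}2^la_{j,l}\lesssim s^{q-2}.$$
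Some outcome therefore has size at most $C's^q$ and error at most $C's^{q/2-1}$, where $C'$ depends only on $L$ and $q$. Choosing $s$ so that $C's^q=M$ completes the induction. ∎
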